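# Sample Average Approximation of Distortion Risks: When the Root-n Rate Survives on Uniform Donsker Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider bounded goal functions that satisfy the central limit theorem uniformly over decisions and distributions. We show that, for a continuous concave distortion $h$, the risk-averse optimal value can be estimated at rate $n^{-1/2}$ for all such goal functions if and only if $h$ is Lipschitz.

We also determine the worst-case error over goal functions with bounded distribution-free Rademacher constant. If $h(t)=O(t^{1/q})$ with $q<2$, it has the order of $n^{-1/2}$ times the root mean square of $h'$ over $[0,1/(\log n\log\log n)]$. If $h(t)\asymp t^{1/q}$, it has order $(\log n)^{3/2}n^{-1/2}$ for $q=2$ and $(\log n/n)^{1/q}$ for $q>2$. The lower bounds apply to every estimator, and Sample Average Approximation (SAA) attains them. The upper bounds extend to law-invariant convex risk measures under the growth condition of Jin, Krätschmer and Laeven. They improve the rate $n^{-1/(2q)}$ of those authors for all $q>1$, under a weaker complexity assumption.

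**Keywords:** Sample average approximation, Distortion risk measures, Uniform Donsker classes, Minimax lower bounds

## 1. Introduction

Let $G(\theta,Z)$ be the loss caused by a decision $\theta\in\Theta$, where $Z$ has an unknown law $P$. Write $F_\theta$ for the distribution function of this loss and $\hat F_{n,\theta}$ for its empirical version based on $n$ independent observations. A law-invariant risk measure $\rho$, viewed as a functional $\mathcal R_\rho$ of distribution functions, determines an optimal value and its SAA estimate,

$$v(P)=\inf_{\theta\in\Theta}\mathcal R_\rho(F_\theta),\qquad \hat v_n=\inf_{\theta\in\Theta}\mathcal R_\rho(\hat F_{n,\theta}).\tag{1.1}$$

Jin, Krätschmer and Laeven [7] prove that $\hat v_n-v(P)$ is of order at most $n^{-1/(2q)}$, uniformly in $P$. They assume that $G$ is bounded with a finite uniform entropy integral, and that $\rho$ gives weight $O(t^{1/q})$ to a tail of probability $t$. They leave open whether this rate is tight for $q>1$.

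Their proof bounds the risk-averse error by a risk-neutral one. We ask how much any such transfer can give. If the risk-neutral error is $O(n^{-1/2})$ uniformly over decisions and distributions, what follows for (1.1)?

For a single decision, the error is $O(n^{-1/2})$ whenever $q\le2$; see (6.3) below. One might therefore expect the root-$n$ rate to carry over to (1.1), at least for $q<2$. It does not. Put

$$t_n:=\frac1{\log n\,\log\log n}\qquad(n\ge16).$$

**Main Theorem (Informal)** *Let $\rho$ be the risk measure of a concave distortion $h$ with $h(t)=O(t^{1/q})$ for some $q<2$. Over goal functions that are bounded by one and have expected uniform risk-neutral error at most $n^{-1/2}$ for all $n$ and $P$, the worst-case error of SAA has the exact order*

$$\frac1{\sqrt n}\left(\frac1{t_n}\int_0^{t_n}h'(t)^2\,dt\right)^{1/2}.\tag{1.2}$$

*No other estimator of $v(P)$ has a smaller worst-case order.*

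The paper makes three contributions.

- For each continuous concave distortion that is not Lipschitz, we construct one uniform Donsker program on which SAA is not root-$n$ consistent. On this program, no estimator is root-$n$ consistent uniformly in $P$.
- We prove matching upper and lower bounds, namely (1.2) and the rates in Table 1. The same methods give the exact rate for Tversky–Kahneman weighting with exponent in $(1/2,1)$.
- We replace the deviation bound $\exp(-cn\varepsilon^{2q})$ of [7] by $\exp(-cn\varepsilon^{q\vee2})$, without an entropy integral. Unlike [7], we do not compute the constants.

| $h(t)\asymp t^{1/q}$ | Upper bound in [7] | Exact order under (A 1) below |
|---|---|---|
| $q=1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1<q<2$ | $n^{-1/(2q)}$ | $(\log n\log\log n)^{1-1/q}\,n^{-1/2}$ |
| $q=2$ | $n^{-1/4}$ | $(\log n)^{3/2}\,n^{-1/2}$ |
| $q>2$ | $n^{-1/(2q)}$ | $(\log n/n)^{1/q}$ |

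Table 1: Worst-case errors for concave distortions of power type.

### 1.1. Related literature

The closest works are [7] and its predecessors [3, 8]. Bartl and Tangpi [3] obtain the rate $n^{-1/(2q)}$ for linear goal functions. Both [3] and [7] give lower bounds of order $n^{-1/q}$ from two-point laws, which say nothing against the root-$n$ rate when $q\le2$. Limit theorems for SAA under Donsker conditions are developed in [12].

Lee, Park and Shin [10] control optimized certainty equivalents by a Lipschitz constant times a Rademacher average. Leqi et al. [11] give uniform bounds that cover Lipschitz distortions. The positive half of our dichotomy is essentially contained in [7, 10]. The converse is the new part.

Srebro, Sridharan and Tewari [14] localize worst-case Rademacher averages at the cost of powers of $\log n$. For the underlying covering estimates, see [13] and the recent work [1]. Since the logarithms are what we want to determine, we use a direct sampling argument instead, related to Maurey's empirical method and to the nets with margin in [1].

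Our lower bound borrows two standard devices. One is the second-moment method for a hidden path in a tree, as in [2]. The other is the counting argument for random extractors and list-decodable codes [16].

### 1.2. Outline

Section 2 fixes the assumptions. Section 3 states the main results, and Section 4 treats inverse S-shaped distortions. Section 5 discusses the scope of the results. Proofs are in Section 6, and the Appendix records two standard inequalities.

## 2. Set up

We take $\Theta$ countable to avoid measurability questions, and each $G(\theta,\cdot)$ Borel measurable. Let $\mathbb F^\Theta=\{G(\theta,\cdot):\theta\in\Theta\}$ and $[n]=\{1,\dots,n\}$. With independent random signs $\epsilon_i$, the *Rademacher constant* of a class $\mathbb F$ is

$$T(\mathbb F):=\sup\ \mathbb E\sup_{f\in\mathbb F}\Big|\sum_iw_i\epsilon_if(z_i)\Big|.$$

The outer supremum runs over finite families of points $z_i$ and weights with $\sum_i w_i^2=1$. It suffices to use distinct points: merge the terms at equal points and condition on the absolute values of the merged coefficients.

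**(A 1)** $T(\mathbb F^\Theta)\le T$ for some $T\in(0,\infty)$.

Taking a single point shows that (A 1) implies $|G|\le T$.

**Remark 2.1** For bounded $G$, (A 1) is equivalent to a distribution-free root-$n$ bound on the uniform risk-neutral error. Let $B=\sup|G|$ and $A=\sup_{n,P}\sqrt n\,\mathbb E\sup_f|P_nf-Pf|$, where $P_n$ is the empirical measure. Symmetrization gives $A\le2T(\mathbb F^\Theta)$. Conversely, under $P=\sum_iw_i^2\delta_{z_i}$ the empirical process converges to $\sum_iw_ig_i(f(z_i)-Pf)$, with $g_i$ independent standard normal. Comparing signs with Gaussians gives $T(\mathbb F^\Theta)\le\sqrt{\pi/2}\,(A+B)$.

A class is *uniform Donsker* if it is uniformly pregaussian and its empirical process converges to the Gaussian limit in the bounded Lipschitz metric, uniformly in $P$ [5, 6]. The expected suprema of the Gaussian limits are then bounded in $P$. By the last comparison, a uniformly bounded uniform Donsker class satisfies (A 1).

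By Dudley's entropy bound, (A 1) also holds for every bounded class with finite uniform entropy integral. This is the setting of [7, Theorem 3.4].

Let $\rho$ be a normalized law-invariant convex risk measure with the Lebesgue property. For bounded $X$ it has the Kusuoka representation [7, Proposition A.1]

$$\rho(X)=\sup_\mu\Big(\int_{[0,1)}AV@R_\alpha(X)\,\mu(d\alpha)-\beta_\rho(\mu)\Big),\tag{2.1}$$

where $\mu$ runs over probability measures and $\beta_\rho\ge0$. Define

$$h_\mu(t):=\int\Big(\frac t{1-\alpha}\wedge1\Big)\mu(d\alpha),\qquad h_\rho(t):=\sup_{\beta_\rho(\mu)\le3T}h_\mu(t).$$

Then $h_\rho$ is non-decreasing, while $h_\rho(t)/t$ is non-increasing and at least one.

**(A 2)** There are $q\in[1,\infty)$ and $N_q<\infty$ with $h_\rho(t)\le N_qt^{1/q}$ on $[0,1]$.

This follows from condition (A 5) of [7]. For coherent $\rho$ it is their condition (A 4).

A *distortion* is a non-decreasing map $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For $|X|\le B$, its risk measure is

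$$\rho_h(X)=-B+\int_{-B}^Bh(\mathbb P(X>x))\,dx.$$

If $h$ is continuous and concave, then $\rho_h$ is coherent and $h_{\rho_h}=h$. We write $h'$ for the right derivative.

## 3. Deviation probabilities

Under (A 2), set

$$\kappa(t):=\Big(\frac1t\int_0^t\frac{h_\rho(s)^2}{s^2}ds\Big)^{1/2},\qquad
r_n:=\begin{cases}\kappa(t_n)\,n^{-1/2},&q<2,\\ (\log n)^{3/2}n^{-1/2},&q=2,\\ (\log n/n)^{1/q},&q>2.\end{cases}$$

For a continuous concave distortion, Hardy's inequality and $h'(s)\le h(s)/s$ give

$$\tfrac14\kappa(t)^2\le\frac1t\int_0^th'(s)^2ds\le\kappa(t)^2.\tag{3.1}$$

Thus $r_n$ has the order (1.2) when $q<2$.

**Theorem 3.1** *Let $\rho$ be a normalized law-invariant convex risk measure with the Lebesgue property, and assume (A 1) and (A 2). There are $c,C>0$, depending only on $q$ and $N_q$, such that*

$$\mathbb P\big(|\hat v_n-v(P)|\ge\varepsilon\big)\le\mathbb P\Big(\sup_\theta|\mathcal R_\rho(\hat F_{n,\theta})-\mathcal R_\rho(F_\theta)|\ge\varepsilon\Big)\le\exp\big(-cn(\varepsilon/T)^{q\vee2}\big)$$

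*for every $P$, every $n\ge16$ and every $\varepsilon\ge CTr_n$.*

In particular, the expected error is $O(Tr_n)$. Hence the rate $n^{-1/(2q)}$ is not tight for any $q>1$. The proof is in Sections 6.1 and 6.2.

### 3.1. Sharpness of the rates

An estimator is any measurable function of the sample. It may depend on $G$ and $h$.

**Theorem 3.2** *Let $h$ be a concave distortion. Suppose either that (A 2) holds with $q<2$, or that $h(t)\asymp t^{1/q}$ with $q\ge2$. There are $c>0$ and $n_0$, depending only on $h$, with the following property. For each $n\ge n_0$ there is a goal function with finite $\Theta$ and $T(\mathbb F^\Theta)\le1$ such that, for $\rho=\rho_h$,*

$$\inf_{\tilde v_n}\ \sup_P\ \mathbb P\big(|\tilde v_n-v(P)|\ge c\,r_n\big)\ge\tfrac13 .$$

Theorems 3.1 and 3.2 yield Table 1. They apply, for example, to the proportional hazard and MAXMINVAR families with any admissible parameter.

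In our example for $q\le2$, a decision is a path in a tree of depth about $\log n$. At each depth the path selects a rare event, and the loss on these events halves from one depth to the next. Each depth can hide a small shift of probability. The shifts add up, and $h'$ amplifies them because they all occur in the upper tail.

The difficulty is to keep $T(\mathbb F^\Theta)$ bounded, since its weights may concentrate on that tail. We achieve this by letting each event depend randomly on the path with lags $0,1,3,7,\dots$. A fixed weighting can then concentrate on the events of only a few paths.

### 3.2. Root-n consistency

The goal function in Theorem 3.2 depends on $n$. The next result concerns one fixed program.

**Theorem 3.3** *For a continuous concave distortion $h$ and $\rho=\rho_h$, the following are equivalent.*

1. *$h$ is Lipschitz, that is, (A 2) holds with $q=1$.*
2. *For every uniformly bounded uniform Donsker class $\mathbb F^\Theta$ and every $P$, the sequence $\sqrt n(\hat v_n-v(P))$ is tight.*
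3. *For every such class there are estimators $\tilde v_n$ for which $\sqrt n(\tilde v_n-v(P))$ is tight uniformly in $P$.*

*If 1 fails, one goal function violates both 2 and 3. It can be chosen continuous in $\theta$ on a compact set $\Theta\subset\mathbb R$, with 2 failing under the uniform law on $[0,1)$.*

**Remark 3.4** If the Donsker property is assumed only under the true law, the exponent $1/(2q)$ of [7] cannot be improved. Let $h(t)=t^{1/q}$ and $P(\{i\})\propto i^{-2}(\log i)^{-4}$ for $i\ge2$. Since $\sum_i\sqrt{P(\{i\})}<\infty$, every uniformly bounded class is $P$-Donsker (Borisov–Durst; see [5]).

Use the losses $1_A-h(P(A))$ with $A$ finite, so that $v(P)=0$. The atoms of mass at most $1/(4n)$ have total mass of order $n^{-1/2}(\log n)^{-2}$. By Markov's inequality, half of this mass is unobserved with probability at least $1/2$. On that event, $\hat v_n\le-cn^{-1/(2q)}(\log n)^{-2/q}$.

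## 4. Inverse S-Shaped Distortions

Let $h$ be a continuous distortion that is concave on $[0,a]$ and convex on $[a,1]$, with $0<h(a)<1$. By [7, Lemma 4.1],

$$\rho_h(X)=h(a)\rho_{h_1}(X)-(1-h(a))\rho_{h_2}(-X),\tag{4.1}$$

where $h_1(t)=\frac{h(t)}{h(a)}\wedge1$ and $h_2(t)=\frac{1-h(1-t)}{1-h(a)}\wedge1$ are concave.

**Corollary 4.1** *For such $h$, let $1<q<2$, $h(t)\asymp t^{1/q}$ and $1-h(1-t)=O(t^{1/q})$. Put $r_n=(\log n\log\log n)^{1-1/q}n^{-1/2}$. Under (A 1), the expected error of SAA is $O(Tr_n)$ uniformly in $P$. The conclusion of Theorem 3.2 holds with this $r_n$.*

**Example 4.2** The Tversky–Kahneman distortion [15] with parameter $\beta\in(1/2,1)$ satisfies these assumptions with $q=1/\beta$; see [7, Section 8.2]. Its exact rate is $(\log n\log\log n)^{1-\beta}n^{-1/2}$.

## 5. Conclusion and Discussion

A distribution-free root-$n$ guarantee for expected losses transfers unchanged to a continuous concave distortion exactly when $q=1$. For $q<2$, the loss is given by (1.2).

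Our lower bounds for $q\le2$ are over all goal functions satisfying (A 1). We do not claim them under a fixed bound on the uniform entropy integral. They concern distortions, so other risk measures with the same function $h_\rho$ may behave better. Unbounded goal functions are not treated.

## 6. Proofs

The symbol $\lesssim$ hides absolute constants in Sections 6.1 and 6.3. The constants may depend on $q$ and $N_q$ in Section 6.2, and on $h$ in Section 6.4.

### 6.1. A localized Rademacher bound

Let $n\ge2$, and let $\mathbb F\subset[-1,1]^n$ satisfy $T(\mathbb F)\le1$. Let $\Lambda\subset\{0,\dots,K\}$ be non-empty. Take weights $H_k>0$ with $H_{k'}\ge2H_k$ whenever $k<k'$ belong to $\Lambda$. Put $V^2=\sum_{k\in\Lambda}H_k^22^{-k}$.

Consider all vectors of the form

$$y_i=\sum_{k\in\Lambda}c_kH_k(f_i-x_k)^+,$$

where $f\in\mathbb F$, $c_k=\pm1$, $x_k\in[-1,1]$ and $\#\{i:f_i>x_k\}\le2^{1-k}n$. Let $Y_\Lambda$ be the supremum of $|\sum_i\epsilon_iy_i|$ over these vectors.

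**Proposition 6.1** *These vectors satisfy $\|y\|_2\lesssim\sqrt n\max_{k\in\Lambda}H_k2^{-k/2}$. For every integer $R\ge2$,*

$$\frac{\mathbb EY_\Lambda}n\lesssim\frac V{\sqrt n}\Big(\sqrt{R(K+\log R)}+\sqrt{|\Lambda|\log n}\Big)+2^{-R}\sum_{k\in\Lambda}H_k2^{-k}.\tag{6.1}$$

We first fix the $c_k$ and $x_k$ and treat a single height $\delta\in(0,2]$. Give $X=[n]\times\Lambda$ the measure $\nu(\{(i,k)\})=H_k^2$. Let $\psi_\delta$ be the piecewise linear tent with support $[\delta/2,2\delta]$ and peak $\psi_\delta(\delta)=\delta$.

For $r\ge0$, let $I_r$ be the open neighbourhood of $[\delta/2,2\delta]$ of radius $\delta/(4(r+1))$. Set $O_r(f)=\{(i,k):f_i-x_k\in I_r\}$ and, with $\sup\emptyset=0$,

$$Y_{\delta,m}=\sup_{f:\ \nu(O_0(f))\le m}\Big|\sum_{(i,k)\in X}\epsilon_ic_kH_k\psi_\delta(f_i-x_k)\Big|.$$

The geometric growth of the weights gives, for every $B\subset X$,

$$\sum_i\Big(\sum_{k:(i,k)\in B}H_k\Big)^2\le4\nu(B).\tag{6.2}$$

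In particular, the coefficient vectors in $Y_{\delta,m}$ have norm at most $2\delta\sqrt m$.

**Lemma 6.2** *If $b\ge1$ and $\nu(X)\le e^bm$, then $\mathbb EY_{\delta,m}\lesssim\sqrt{bm}$.*

**Proof** We construct refining partitions of $\{f:\nu(O_0(f))\le m\}$. Each cell of generation $r$ carries a set $X_r\subset X$ such that

$$\nu(O_r(f)\cap X_r)\le m_r:=2^{-r}m\quad\text{for all }f\text{ in the cell}.$$

Generation zero has one cell, with $X_0=X$.

To split a cell of generation $r$, choose $u:\mathbb R\to[0,1]$ equal to one on $I_{r+1}$ and zero off $I_r$, with Lipschitz constant $4(r+1)(r+2)/\delta$. Call a tuple of points of $X$ *representative* for a probability measure $Q$ if its averages of the functions $(i,k)\mapsto u(g_i-x_k)$, $g\in\mathbb F$, are all within $1/2$ of their $Q$-means. By symmetrization, (A.1) and Markov's inequality, there is an integer $a\lesssim\delta^{-2}(r+1)^4$ such that, for every $Q$, an i.i.d. $a$-tuple is representative with probability at least $1/2$.

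Call $f$ in the cell *heavy* if $\nu(O_{r+1}(f)\cap X_r)>m_r/2$. For heavy $f$, let $Q_f$ be the normalized restriction of $\nu$ to this set. Let $\mathcal T_f$ consist of the $a$-tuples in this set that are representative for $Q_f$. Then $\nu^{\otimes a}(\mathcal T_f)\ge\frac12(m_r/2)^a$. Choose a maximal family of heavy $g$ with pairwise disjoint $\mathcal T_g$. It has at most $2(2\nu(X)/m_r)^a$ members.

Every heavy $f$ shares a tuple with some member $g$. On this tuple $u(g_i-x_k)=1$, so $Q_f(O_r(g))\ge1/2$. Assign $f$ to a subcell indexed by $g$, carrying $X_{r+1}=X_r\setminus O_r(g)$. The remaining $f$ form one more subcell, with $X_{r+1}=X_r$.

This preserves the required property and gives $\nu(X_r\setminus X_{r+1})\le m_r$. The logarithm of the total number of cells of generation $r+1$ is $\lesssim\delta^{-2}(r+1)^6b$.

For large $r$, the set $O_r(f)\cap X_r$ is empty. The sum defining $Y_{\delta,m}$ therefore splits into sums over the sets $X_r\setminus X_{r+1}$ attached to $f$. On a fixed cell of generation $r+1$, this part has the form $\sum_i\epsilon_i\varphi_i(f_i)$. By (6.2), there are $w_i\ge0$ with $\|w\|_2^2\le4m_r$ such that $\varphi_i$ is $2w_i$-Lipschitz and bounded by $\delta w_i$.

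By (A.1), the expected supremum of this part on one cell is $\lesssim\sqrt{m_r}$. By (A.3), the expected maximum over all cells is $\lesssim(r+1)^3\sqrt{bm_r}$. Summing over $r$ proves the lemma. $\square$

**Proof of Proposition 6.1** We have

$$|y_i|\le\int_{-1}^1\Big(\sum_{k:x_k\le x}H_k\Big)1_{\{f_i>x\}}\,dx.$$

If $k$ is the largest index in the inner sum, the integrand has Euclidean norm at most $2H_k\sqrt{2^{1-k}n}$. This proves the norm bound.

Rounding the $x_k$ up to multiples of $1/n$ preserves the constraints and changes $y$ by $\lesssim\sum_kH_k2^{-k}\lesssim V$ in $\ell_1$. There remain at most $(4n+2)^{|\Lambda|}$ choices of signs and thresholds. By (A.3), maximizing over them costs $\lesssim V\sqrt{n|\Lambda|\log n}$. We may therefore fix one choice and keep only the $f$ that satisfy its constraints.

Let $\delta$ run through $2,1,\dots,2^{-R}$. For $x\le2$,

$$0\le x^+-\sum_\delta\psi_\delta(x)\le2^{-R}1_{\{x>0\}}.$$

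The remainder gives the last term of (6.1).

Each positive number lies in at most four of the intervals $(\delta/4,9\delta/4)$. Hence the sum of $\nu(O_0(f))$ over $\delta$ is at most $8nV^2$. Let $m$ run through $2^inV^2/R$ for $0\le i\le\lceil\log_2(8R)\rceil$, and put $Y_\delta=\max_mY_{\delta,m}/\sqrt m$. Since $\nu(X)\le2^KnV^2$, Lemma 6.2 and (A.3) give $\mathbb EY_\delta^2\lesssim K+\log R$.

For given $f$ and each $\delta$, choose the least such $m$ with $m\ge\nu(O_0(f))$. These values have sum $\lesssim nV^2$. By Cauchy–Schwarz, the tents contribute $\lesssim V\sqrt n\,(\sum_\delta Y_\delta^2)^{1/2}$. Taking expectations proves (6.1). $\square$

### 6.2. Proof of Theorem 3.1

Replacing $G$ by $G/T$ and $\rho$ by $\rho(T\,\cdot)/T$, we may assume $T=1$. All losses then lie in $[-1,1]$, and only measures with $\beta_\rho(\mu)\le3$ matter in (2.1). Write $h=h_\rho$, $p=q\vee2$ and $\bar F=1-F$.

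*Step 1: symmetrization.* For $a>b\ge0$, concavity gives

$$h_\mu(a)-h_\mu(b)\le(a-b)h_\mu(a)/a\le N_q(a-b)a^{1/q-1}.$$

An empirical frequency with mean $s$ has mean absolute error at most $2s\wedge\sqrt{s/n}$. Also, $\int AV@R_\alpha\,d\mu=\rho_{h_\mu}$. Integrating over the threshold therefore gives, for each $\theta$,

$$\mathbb E|\mathcal R_\rho(\hat F_{n,\theta})-\mathcal R_\rho(F_\theta)|\le2N_q\sup_{0<s\le1}s^{1/q-1}\big(2s\wedge\sqrt{s/n}\big)\le4N_qn^{-1/p}.\tag{6.3}$$

Let $\Gamma$ be the supremum in the theorem. Define $\Gamma'$ in the same way, with $F_\theta$ replaced by the empirical distribution function of an independent second sample. By (6.3) and Markov's inequality,

$$\mathbb P(\Gamma>a+8N_qn^{-1/p})\le2\,\mathbb P(\Gamma'>a).\tag{6.4}$$

*Step 2: reduction to tail integrals.* For distribution functions $F,F'$ on $[-1,1]$, set

$$\Delta_k=\sup\Big\{\Big|\int_x^1(\bar F-\bar F')\Big|:\ x\in[-1,1],\ \bar F(x)+\bar F'(x)\le2^{1-k}\Big\}.$$

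This sequence is non-increasing. We claim that, for $t\in(2^{-k-1},2^{-k}]$,

$$|AV@R_{1-t}(F)-AV@R_{1-t}(F')|\lesssim\sum_{l\le k}2^l\Delta_l.\tag{6.5}$$

The difference equals $t^{-1}\int_{-1}^1(\bar F\wedge t-\bar F'\wedge t)$. By symmetry it suffices to bound it from above. Let $x'$ be the first point of $[-1,1]$ with $\bar F'\le t$, and $x''$ the first point of $[x',1]$ with $\bar F\le2t$.

The range below $x'$ contributes at most zero. The range above $x''$ contributes at most $t^{-1}\int_{x''}^1(\bar F-\bar F')\le2^{k+1}\Delta_{(k-1)^+}$.

The range $[x',x'')$ contributes at most its length, and on it $\bar F-\bar F'\ge\bar F/2$. Split it into the intervals $J_l$ on which $2^{-l-1}<\bar F\le2^{-l}$, where $l<k$. Then $|J_l|\le2^{l+2}\int_{J_l}(\bar F-\bar F')\le2^{l+3}\Delta_l$. This proves (6.5).

Put $H_k=2^kh(2^{-k})$. Let $\Lambda$ start at $0$, the successor of $k$ being the first $k'$ with $H_{k'}\ge2H_k$, if there is one. For $\beta_\rho(\mu)\le3$, the numbers $a_l=2^l\mu(\{1-\alpha\le2^{-l}\})$ satisfy

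$$\sum_{l\le k}a_l\le2\int\Big(2^k\wedge\frac1{1-\alpha}\Big)d\mu\le2H_k.$$

Fix $K\ge0$. Integrate (6.5) over $1-\alpha>2^{-K}$, and use the trivial bound $2$ elsewhere. Grouping the $a_l$ between consecutive elements of $\Lambda$ gives

$$|\mathcal R_\rho(F)-\mathcal R_\rho(F')|\lesssim\sum_{k\in\Lambda,\,k\le K}H_k\Delta_k+h(2^{-K}).\tag{6.6}$$

Apply this to the two samples, and exchange their $i$-th observations whenever $\epsilon_i=-1$. This changes neither the joint law nor the constraints in $\Delta_k$. The supremum over $\theta$ of the sum in (6.6) is then at most $(Y+Y')/n$. Here $Y$ and $Y'$ are the variables $Y_{\Lambda\cap[0,K]}$ of the two original samples.

Condition on the samples, and write $e(\Lambda')$ for the conditional mean of $Y_{\Lambda'}/n$, for either sample. It is subadditive in $\Lambda'$. For $u\ge1$, (A.2) and Proposition 6.1 show that, with probability at least $1-2e^{-u}$, the variable $(Y+Y')/n$ exceeds its conditional mean by

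$$\lesssim\sqrt{u/n}\,\max\{1,2^{K(1/2-1/q)}\}.\tag{6.7}$$

*Step 3: the case $q<2$.* Take $K=R=\lfloor\log_2n\rfloor$. Then $h(2^{-K})$ and the remainders in (6.1) total $O(n^{-1/2})$. Put $k_*=\lceil\log_2(1/t_n)\rceil\asymp\log\log n$ and $A=(1/q-1/2)^{-1}$. We split $\Lambda\cap[0,K]$ into three parts.

- For $k\le k_*$, apply (A.1) to the class $\{f-x:|x|\le1\}$ to get $e(\{k\})\lesssim H_k/\sqrt n$. The total is $\lesssim H_{k_*}/\sqrt n\lesssim r_n$.
- For $k_*<k\le Ak_*$, apply (6.1) once, with largest level at most $Ak_*$. Here $V^2\le2t_n\kappa(t_n)^2$ and the bracket is $\lesssim t_n^{-1/2}$. The contribution is $\lesssim r_n$.
- For $k>Ak_*$, apply (6.1) to singletons. The total is $\lesssim n^{-1/2}+\sum_{k>Ak_*}2^{-k/A}\sqrt{k\log n/n}\lesssim n^{-1/2}\le r_n$.

*Step 4: the case $q=2$.* Take the same $K$ and $R$. Now $V^2\le N_q^2(K+1)$, and (6.1) gives $e(\Lambda\cap[0,K])\lesssim r_n$.

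*Step 5: the case $q>2$.* Since $\Gamma\le2$, we may assume $\log n+u\le n$. Let $K$ be the largest integer with $2^{-K}\ge(\log n+u)/n$. Applying (6.1) to $\{k\}$ with $R=K-k+2$ gives

$$e(\{k\})\lesssim2^{k(1/2-1/q)}2^{-K/2}\sqrt{K-k+2}.$$

The sum over $k\le K$ is $\lesssim2^{-K/q}$, and so are (6.7) and $h(2^{-K})$.

In all three cases, (6.4) gives $\Gamma\lesssim r_n+(u/n)^{1/p}$ with probability at least $1-4e^{-u}$. Choose $u$ to be a small multiple of $n\varepsilon^p$. Since $nr_n^p\ge1$, taking $C$ large absorbs the factor $4$. $\square$

### 6.3. The construction

Let $S=\lfloor(\log_2n)/20\rfloor$, and let $P_0$ be the uniform law on $[0,1)$. In this subsection $n$ is sufficiently large, and $o(1)$ terms are uniform in all other parameters.

**Proposition 6.3** *Let $n^{-2/3}\le\tau_1\le\dots\le\tau_S\le t_n/S$, and let $h$ be a distortion that is concave on $[0,3t_n]$. For a suitable absolute constant $c>0$, put*

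$$\gamma=c\,\sqrt{\frac{\log(1/\tau_S)}n}\ \sum_{j=1}^Sh'(2\tau_1+\dots+2\tau_j)\sqrt{\tau_j}.$$

*There are a goal function with finite $\Theta$ and $T(\mathbb F^\Theta)\le1$, and laws $P_\theta$ for $\theta\in\Theta$, such that for $\rho=\rho_h$:*

1. *every decision has risk zero under $P_0$, whereas $v(P_\theta)\le-\gamma$ for all $\theta$;*
2. *the total variation distance between $P_0^{\otimes n}$ and the average of the $P_\theta^{\otimes n}$ is $o(1)$;*
3. *under $P_0$, we have $\hat v_n\le-\gamma$ with probability $1-o(1)$.*

**Proof** *Step 1: random sets.* Write $\tau=\tau_S$ and put

$$N=n^5,\quad L=\lfloor\tfrac1{10}\log(1/\tau)\rfloor,\quad d_j=4^{S+j},\quad\delta_j=d_j^{-1/2},\quad E_j=Ld_j.$$

We shall use the bounds

$$\tau\le S^{-2},\qquad S^2\tau L\lesssim1,\qquad L\lesssim S,\qquad n^{1/10}\le E_j\le n^{1/5}\log n\quad(1\le j\le S).$$

Identify $[N]$ with the $N$ equal subintervals of $[0,1)$. Let $\Theta=\prod_{j=1}^S[2^{E_j}]$. Write $\theta|j$ for the prefix of length $j$, which is empty if $j\le0$. There are at most $2^{4E_j/3}\le e^{E_j}$ prefixes of length $j$.

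Define the lags $\ell_s=2^s-1$. Let $m$ be the least integer with $4^{\ell_m}\ge S^3$, so that $m\lesssim\log\log S$. For $0\le s<m$, put

$$\lambda_s=2^{-s}L+6(s+1),\qquad p_{j,s}=e^{-\lambda_s}.$$

Choose $p_{j,m}$ so that $\prod_{s=0}^mp_{j,s}=\tau_j$. Since $\sum_{s<m}\lambda_s\le2L+3m(m+1)\le\frac14\log(1/\tau)$, we have $p_{j,m}\le\tau^{3/4}$.

For each $j\in[S]$, $0\le s\le m$ and prefix $\pi$ of length $(j-\ell_s)^+$, draw a set $U(j,s,\pi)\subset[N]$. It contains each point with probability $p_{j,s}$, and all choices are independent. For a prefix $\pi$ of length $j$, define

$$A(\pi)=\bigcap_{s=0}^mU\big(j,s,\pi|(j-\ell_s)\big),\qquad A^\circ(\pi)=A(\pi)\setminus\bigcup_{1\le i<j}A(\pi|i).$$

Up to centring and scaling, the losses will be

$$f_\theta=\sum_{j=1}^S\delta_j1_{A^\circ(\theta|j)}.$$

*Step 2: few prefixes are exceptional.* Put

$$\alpha_s=e^{1-\lambda_s/2},\quad\beta_{j,s}=2^{s+2}d_{j-\ell_s}\quad(s<m),\qquad\alpha_m=e^2\tau^{3/4},\quad\beta_{j,m}=2E_{j-\ell_m}.$$

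Fix $B\subset[N]$ and $j,s$ with $j-\ell_s\ge1$. For a prefix $\pi$ of length $j-\ell_s$, write $U=U(j,s,\pi)$ and $W=\bigcap_{s'>s}U(j,s',\pi|(j-\ell_{s'}))$, with $W=[N]$ if $s=m$. Call $\pi$ *exceptional for $(j,s,B)$* unless both of the following hold:

$$|B\cap U|\le\alpha_s|B|+\beta_{j,s},\tag{6.8}$$

$$|B\cap W\cap U|\le p_{j,s}|B\cap W|+\sqrt{|B|E_j}.\tag{6.9}$$

Condition on the sets $U(j,s',\cdot)$ with $s'>s$, and let $E=E_{j-\ell_s}$. The bound $\mathbb P(\mathrm{Bin}(k,p)>x)\le(ekp/x)^x$ shows that (6.8) fails with probability at most $e^{-2E}$. Hoeffding's inequality gives the same bound for (6.9).

These failures are conditionally independent across $\pi$. Hence $N$ or more prefixes are exceptional with probability at most $(e^E\cdot2e^{-2E})^N$. There are at most $2^NS(m+1)$ triples $(j,s,B)$. With probability $1-o(1)$, each therefore has fewer than $N$ exceptional prefixes.

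*Step 3: on this event, $T(\{f_\theta\})\lesssim1$.* Fix a unit vector $w\in\mathbb R^N$, and relabel the points so that $|w_1|\ge\dots\ge|w_N|$. Intervals below refer to this order. Let $\mathcal L$ consist of the empty prefix and all prefixes that are exceptional for some $(j,s,B)$ with $B$ an interval. Then $|\mathcal L|\le N^4$.

For each $\theta$, let $j_0$ be the length of its longest prefix in $\mathcal L$. The part of $f_\theta$ with $j\le j_0$ depends only on that prefix and is bounded by $\delta_1$. Its contribution to the expected supremum is at most $\delta_1\sqrt{2\log(2N^4)}\le1$.

For the other parts, let $\Xi$ be the smallest number such that

$$\Big|\sum_{i\in A^\circ(\pi)\cap I}w_i\epsilon_i\Big|\le\Xi\sqrt{E_j}\,\|w1_{A^\circ(\pi)\cap I}\|_2$$

for all $j$, all prefixes $\pi$ of length $j$ and all intervals $I$. Hoeffding's inequality gives $\mathbb P(\Xi>x)\le\sum_j2N^2e^{E_j(1-x^2/2)}$. Thus $\mathbb E\,\Xi\lesssim1$.

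Let $j>j_0$, and suppose that $s\le m$ and $2^s\le j-j_0$. Then $j-\ell_s>j_0$, so (6.8) and (6.9) hold along $\theta$ for all intervals $B$. We claim that, for every interval $I$,

$$\delta_j\Big|\sum_{i\in A^\circ(\theta|j)\cap I}w_i\epsilon_i\Big|\le\sqrt{\beta_{j,s}/d_j}+\Xi\sqrt{L\alpha_s}\,\|w1_I\|_2.\tag{6.10}$$

Indeed, the first $\beta_{j,s}$ points of $A^\circ(\theta|j)\cap I$ contribute at most the first term, by Cauchy–Schwarz. The other points form the intersection of $A^\circ(\theta|j)$ with a subinterval. By (6.8), they occupy at most a fraction $\alpha_s$ of each initial segment of $I$. Summation by parts bounds the sum of their $w_i^2$ by $\alpha_s\|w1_I\|_2^2$, which proves (6.10).

*Depths with $j-j_0<2^m$.* Use (6.10) with $I=[N]$ and $s=\lfloor\log_2(j-j_0)\rfloor$. Since $xe^{-x/a}\le a/e$,

$$\beta_{j,s}/d_j=2^{s+2}4^{-\ell_s},\qquad L\alpha_s\le2^{s+1}e^{-3(s+1)}.$$

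Each $s$ is used for at most $2^s$ depths. The resulting series converge, so these depths contribute $\lesssim1+\Xi$.

*Depths with $j-j_0\ge2^m$.* Put $a_j=\lfloor d_j/S^2\rfloor$ and $b_j=\lceil(m+1)^2E_j/\tau^2\rceil$. We split the points into three ranges.

The points $i\le a_j$ contribute at most $\delta_j\sqrt{a_j}\le1/S$ at each depth.

On $I_j=(a_j,b_j]$, use (6.10) with $s=m$. Its first term is at most $\sqrt{2L/S^3}\lesssim1/S$. Each point lies in $\lesssim L$ of the intervals $I_j$, so $\sum_j\|w1_{I_j}\|_2\lesssim\sqrt{SL}$. As $S\le\tau^{-1/2}$, the second terms have sum

$$\lesssim\Xi\,(\tau^{3/4}L^2S)^{1/2}\le\Xi\,(\tau^{1/4}L^2)^{1/2}\lesssim\Xi.$$

For the points $i>b_j$, iterate (6.9) over $s=m,\dots,0$. For $k\ge b_j$, this gives

$$|A(\theta|j)\cap[k]|\le\tau_jk+(m+1)\sqrt{kE_j}\le2\tau k.$$

By summation by parts, the sum of $w_i^2$ over $A^\circ(\theta|j)\cap(b_j,N]$ is at most $2\tau$. Over all depths, these points contribute at most $\Xi S\sqrt{2\tau L}\lesssim\Xi$.

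Thus the depths $j>j_0$ contribute $\lesssim1+\Xi$, uniformly in $\theta$. Since $w$ was arbitrary, $T(\{f_\theta\})\lesssim1$.

*Step 4: the alternative laws.* Put $p=e^{-\lambda_0}=o(1)$. For a prefix $\pi$ of length $j$, define $D(\pi)$ like $A^\circ(\pi)$ but without the factor $s=0$. Thus $A^\circ(\pi)=D(\pi)\cap U(j,0,\pi)$. Let

$$\phi_\pi=1_{D(\pi)}\big(1_{U(j,0,\pi)}-p\big),\qquad\tau_j'=\tau_j\prod_{i<j}(1-\tau_i)=(1-o(1))\tau_j.$$

Evaluate these functions at a fixed point, and take expectations over the random sets. Independence gives $\mathbb E1_{A^\circ(\pi)}=\tau'_j$, $\mathbb E\phi_\pi=0$ and $\mathbb E\phi_\pi^2\le\tau_j$. For $\pi\ne\pi'$ we have $\mathbb E\phi_\pi\phi_{\pi'}=0$, by integrating first over the centred factor of a prefix of maximal length. Moreover,

$$\mathbb E\big[\phi_{\theta|i}1_{A^\circ(\theta|j)}\big]\ \begin{cases}=0,&i>j,\\=(1-p)\tau'_j,&i=j,\\ \ge-\tau_i\tau_j,&i<j.\end{cases}\tag{6.11}$$

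The last line holds because $\phi_{\theta|i}\ge-p1_{D(\theta|i)}$, where $D(\theta|i)$ has probability at most $\tau_i/p$ and is independent of $A(\theta|j)$.

Consider the functions $\phi_\pi$, the indicators $1_{A^\circ(\pi)}$, and all their pairwise products. There are $\exp(O(E_S))$ of them. By Hoeffding's inequality, each has a $P_0$-mean within $n^{-2}$ of its expectation, except with probability $2e^{-n/2}$. Fix a realization for which all these approximations and the event of Step 2 hold.

Put

$$\eta_j=\frac12\sqrt{\frac{E_j}{n\tau_j}},\qquad\zeta_\theta=\sum_j\eta_j\big(\phi_{\theta|j}-P_0\phi_{\theta|j}\big),\qquad dP_\theta=(1-\zeta_\theta)\,dP_0.$$

These are probability measures, because $\sum_j\eta_j=o(1)$.

Suppose the longest common prefix of $\theta$ and $\theta'$ has length $j$, and write $\bar E_j=E_1+\dots+E_j$. Then $nP_0(\zeta_\theta\zeta_{\theta'})\le\bar E_j/4+2/n$. For independent uniform $\theta$ and $\theta'$, this case has probability at most $2^{-\bar E_j}$. The likelihood ratio of the average of the $P_\theta^{\otimes n}$ to $P_0^{\otimes n}$ therefore has second moment

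$$\frac1{|\Theta|^2}\sum_{\theta,\theta'}\big(1+P_0(\zeta_\theta\zeta_{\theta'})\big)^n\le e^{2/n}\Big(1+\sum_{j\ge1}(e^{1/4}/2)^{\bar E_j}\Big)=1+o(1).$$

This proves assertion 2.

*Step 5: the optimal values.* Let $y_j=\eta_j\tau_j$. Then $y_{j+1}\ge2y_j$ and $y_j\ge n^{-1}$. By (6.11),

$$(P_0-P_\theta)(A^\circ(\theta|j))\ge\eta_j(1-p)\tau_j'-\tau_j\sum_{i<j}y_i-2n^{-2}\ge\tfrac34y_j.$$

Also $P_0(A^\circ(\theta|j))\le2\tau_j$. Consider any law $Q$ such that

$$Q(A^\circ(\theta|j))\le P_0(A^\circ(\theta|j))-y_j/2\quad\text{for all }j.\tag{6.12}$$

Put $\delta_{S+1}=0$. For $x\in[\delta_{j+1},\delta_j)$, the set $\{f_\theta>x\}$ is the disjoint union of the $A^\circ(\theta|i)$ with $i\le j$. By concavity, the risk of $f_\theta$ under $Q$ is smaller than under $P_0$ by at least

$$\sum_j\frac{\delta_j}2\,h'(2\tau_1+\dots+2\tau_j)\,\frac{y_j}2=\frac18\sqrt{\frac Ln}\sum_jh'(2\tau_1+\dots+2\tau_j)\sqrt{\tau_j}.$$

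Subtract from each $f_\theta$ its risk under $P_0$, a number in $[0,\delta_1]$. This increases the Rademacher constant by at most $\delta_1$. Dividing by an absolute constant gives a goal function with $T(\mathbb F^\Theta)\le1$. The choice $Q=P_\theta$ proves assertion 1.

Under $P_\theta$, Chebyshev's inequality shows that the empirical measure violates (6.12) with probability $\lesssim\sum_j\tau_j/(ny_j^2)\lesssim\sum_jE_j^{-1}=o(1)$. Thus $\hat v_n\le-\gamma$ with probability $1-o(1)$ under every $P_\theta$. Assertion 2 transfers this to $P_0$, proving assertion 3. $\square$

### 6.4. Proofs of Theorems 3.2 and 3.3 and Corollary 4.1

In Proposition 6.3, any estimator yields the test $\{\tilde v_n\le-\gamma/2\}$. By assertions 1 and 2, the estimator errs by at least $\gamma/2$ with probability at least $1/2-o(1)$ under $P_0$ or under some $P_\theta$. It remains to choose the $\tau_j$.

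We always have $S\log(1/\tau_S)\gtrsim1/t_n$. In particular, the constant choice $\tau_j=t_n/(2S)$ gives

$$\gamma\gtrsim h'(t_n)/\sqrt n.\tag{6.13}$$

Also, if $h(t)\asymp t^{1/q}$ and $h$ is concave near zero, then for small $t$

$$h'(t)\ge\frac{h(at)-h(t)}{(a-1)t}\gtrsim t^{1/q-1},\tag{6.14}$$

where $a$ is a sufficiently large constant.

**Proof of Theorem 3.2** *The case $q<2$.* Let $I=\int_0^{t_n}h'^2$. By (3.1), $I\ge t_n\kappa(t_n)^2/4\ge t_n/4$. For $0\le j\le2S$, let $u_j$ be the least point with $\int_0^{u_j}h'^2=jI/(2S)$.

The gaps $g_j=u_j-u_{j-1}$ are non-decreasing and have sum at most $t_n$. Hence $g_S\le t_n/S$. By (A 2), $I/(2S)\lesssim g_1^{2/q-1}$, so $g_1\ge(\log n)^{-C}$ for a constant $C$. We may therefore take $\tau_j=g_j/2$ for $j\le S$.

The gaps more than double at only $O(\log\log n)$ indices. At every other $j\le S$,

$$h'(u_j)^2\tau_j\ge\tfrac14h'(u_j)^2g_{j+1}\ge I/(8S).$$

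Consequently $\gamma\gtrsim\sqrt{S\log(1/\tau_S)\,I/n}\gtrsim\kappa(t_n)/\sqrt n$.

*The case $q=2$.* Take $\tau_j=2^jn^{-1/2}$. Then $\log(1/\tau_S)\asymp\log n$ and $2(\tau_1+\dots+\tau_j)\le4\tau_j$. By (6.14), each of the $S$ summands in $\gamma$ is bounded below by a constant. Thus $\gamma\gtrsim(\log n)^{3/2}/\sqrt n$.

*The case $q>2$.* The classical coupon collector example suffices. Let $M=\lceil2n/\log n\rceil+1$ and $G(a,z)=1_{\{z=a\}}$ for $a\in[M]$. Its Rademacher constant is at most one. The optimal value is $h(1/M)\asymp r_n$ under the uniform law on $[M]$, and zero under the uniform law on $[M]\setminus\{a\}$.

Let $\mathsf L_a$ be the likelihood ratio of the latter law to the former, for $n$ observations. Under the former law, $\mathbb E\mathsf L_a\mathsf L_b\le1$ for $a\ne b$, and $\mathbb E\mathsf L_a^2=(M/(M-1))^n\le\sqrt n$. The average of the $\mathsf L_a$ has second moment at most $1+\sqrt n/M=1+o(1)$. The same testing argument applies. $\square$

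**Proof of Theorem 3.3** If $h$ is Lipschitz, then $\kappa$ is bounded. Statements 2 and 3 follow from Theorem 3.1, since the classes in question satisfy (A 1).

Otherwise $h'(t)\to\infty$ as $t\downarrow0$. Choose $n_k\to\infty$ with $2^{-k}h'(t_{n_k})\to\infty$. Let $\mathbb F_k$ be the class from Proposition 6.3 for sample size $n_k$, with the choice leading to (6.13). Put

$$\mathbb F=\{0\}\cup\bigcup_{k\ge1}2^{-k}\mathbb F_k.$$

Enumerate the blocks consecutively as $f_1,f_2,\dots$. Set $G(1/i,\cdot)=f_i$ and $G(0,\cdot)=0$. The decision set is compact, and $G$ is continuous in $\theta$ because $\|f_i\|_\infty\to0$.

The union of the blocks with $k>r$ has Rademacher constant at most $2^{-r}$. On this union, the empirical processes and their Gaussian limits have expected supremum at most $2^{1-r}$, for all $n$ and $P$. The remaining class is finite and bounded, so its central limit theorem is uniform in $P$. Letting $r\to\infty$ shows that $\mathbb F$ is uniform Donsker.

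Every decision has risk zero under $P_0$, and adding decisions can only lower an infimum. Hence assertions 1–3 of Proposition 6.3 hold for $\mathbb F$ at sample size $n_k$, with the alternative laws of block $k$ and a gap $\gamma_k$ satisfying

$$\sqrt{n_k}\,\gamma_k\gtrsim2^{-k}h'(t_{n_k})\to\infty.$$

Assertion 3 contradicts statement 2 of the theorem. The testing argument contradicts statement 3. $\square$

**Proof of Corollary 4.1** Both $h_1$ and $h_2$ in (4.1) satisfy (A 2), so their functions $\kappa$ are $O(t^{1/q-1})$. The upper bound follows by applying Theorem 3.1 to $G$ and $-G$. The lower bound follows from (6.13) and (6.14), which require concavity only near zero. $\square$

## Appendix

### A. Two inequalities for Rademacher sums

If $\varphi_i:\mathbb R\to\mathbb R$ is $L_i$-Lipschitz, the contraction principle [9, Theorem 4.12] gives

$$\mathbb E\sup_{f\in\mathbb F}\Big|\sum_i\epsilon_i\varphi_i(f(z_i))\Big|\le2T(\mathbb F)\Big(\sum_iL_i^2\Big)^{1/2}+\Big(\sum_i\varphi_i(0)^2\Big)^{1/2}.\tag{A.1}$$

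Let $Y$ be the supremum of $|\sum_i\epsilon_iy_i|$ over a set of vectors of Euclidean norm at most $\sigma$. Concentration for convex Lipschitz functions [4, Theorem 6.10] gives, for $a>0$,

$$\mathbb P(Y\ge\mathbb EY+a)\le\exp\big(-a^2/(8\sigma^2)\big).\tag{A.2}$$

For $M$ such variables, a union bound and integration yield

$$\Big(\mathbb E\max_{j\le M}Y_j^2\Big)^{1/2}\le\max_{j\le M}\mathbb EY_j+C\sigma\sqrt{\log(2M)}.\tag{A.3}$$
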